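# AN INEXACT PROJECTION METHOD FOR VARIATIONAL INEQUALITIES BEYOND SQUARE SUMMABLE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We strengthen the convergence theorem of Santos and Scheimberg for solvable variational inequalities in $\mathbb R^n$ with a closed, locally bounded, pseudomonotone$_*$ operator. The directions need not be bounded if the feasible set has interior points. If the operator is also monotone with respect to the solutions, the whole sequence converges under a problem-dependent condition on the step sizes $\beta_k$ that allows $\sum\beta_k^2=+\infty$. For semialgebraic problems of this kind, steps of order $k^{-1/2}$ are always admissible. For a class of monotone piecewise $C^{1,\theta}$ problems on compact sets, the exact condition on nonincreasing, vanishing, nonsummable steps is $\sum\beta_k^{2+\theta}<+\infty$. On the full pseudomonotone$_*$ class, square summability of such steps is necessary.

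**KEYWORDS.** variational inequalities, pseudomonotone$_*$ operator, projection methods, step size rules.

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^n$ and a point-to-set operator $T\colon\mathbb R^n\to\mathcal P(\mathbb R^n)$, the *Variational Inequality Problem* reads:

$$VIP(T,C)\begin{cases}\text{Find } x^*\in C \text{ and } u^*\in T(x^*) \text{ satisfying}\\ \langle u^*,x-x^*\rangle\ge0\quad\forall\, x\in C.\end{cases}\tag{1}$$

The problem goes back to Hartman and Stampacchia (1966). Its applications are surveyed in Facchinei and Pang (2003).

Santos and Scheimberg (n.d.) proposed the algorithm PMVI, which uses one element of $T$ and one inexact projection per iteration. Their Theorem 2 gives convergence of the whole sequence for pseudomonotone$_*$ operators, provided that the directions $w^k$ are bounded and $\sum\beta_k^2<+\infty$.

Square summability is also assumed by Alber et al (1998) for convex minimization, and by Bello Cruz and Iusem (2010) and Behling et al (2025) for paramonotone operators. It excludes the steps of order $k^{-1/2}$ suggested by worst-case estimates. Without it, the classical results for convex minimization control the distance to a bounded solution set, see Shor (1985). For nonconvex semialgebraic minimization, Lai and Song (2025) and Chzhen and Schechtman (2026) prove convergence of bounded iterates with steps of order $1/k$. Burachik and Díaz Millán (2020) need less monotonicity, but their method requires inner semicontinuity, a line search and a growing family of half-spaces.

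Here we keep the algorithm PMVI and its error tolerances, and we prove convergence of the whole sequence under the following conditions.

- Only the component of $w^k$ orthogonal to the affine hull of $C$ is restricted.
- If $T$ is monotone with respect to the solutions, nonincreasing steps need only satisfy $\sum\beta_k^2\omega(\beta_k)<+\infty$, where $\omega$ depends on the problem and $\omega(0+)=0$. The same holds for every continuous point-to-point pseudomonotone$_*$ operator, with the usual directions and a constant normalization parameter.
- If, in addition, the data are semialgebraic, then $\omega(t)=O(t^\theta)$ for some $\theta>0$. Neither the iterates nor the solution set are assumed bounded.
- Under the Hölder-type condition A5 below, bounded sequences converge for nonincreasing steps with $\sum\beta_k^{2+\theta}<+\infty$, and this exponent is exact.

Two known ideas lie behind the proof: the compensation of oscillations in Bolte et al (2024), and the passage to a minimal face in Borwein and Wolkowicz (1981). We combine them with a Lyapunov function that ignores oscillations of the size of the step within that face.

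Section 2 contains the geometric tools and Section 3 the algorithm and its convergence. Section 4 gives test problems that show the limits of the results.

## 2 Preliminaries

Throughout, $T$ has nonempty values on $C$, maps bounded subsets of $C$ to bounded sets, and has a closed graph over $C$. We write $S$ for the solution set of (1).

**Definition 1** *Let $x,y$ range over $C$, $u$ over $T(x)$ and $v$ over $T(y)$. The operator $T$ is:*

- *pseudomonotone if $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$;*
- *pseudomonotone$_*$ if, moreover, $\langle u,y-x\rangle=\langle v,y-x\rangle=0$ implies $u\in T(y)$ and $v\in T(x)$;*
- *paramonotone if $\langle u-v,x-y\rangle\ge0$, with equality only if $u\in T(y)$ and $v\in T(x)$.*

This is the form of pseudomonotonicity$_*$ used by Santos and Scheimberg. Paramonotone operators are pseudomonotone$_*$, and subdifferentials of convex functions are paramonotone (Iusem, 1998).

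**Definition 2** *The problem is tame if $C$ and the graph of $T$ over $C$ are definable in a polynomially bounded o-minimal structure.*

**Remark 1** *Semialgebraic and globally subanalytic problems are tame. We use only the following fact (van den Dries and Miller, 1996): a function from $[1,+\infty)$ to $\mathbb R$ that is given by a first-order formula in tame data is bounded by a power of its argument near $+\infty$.*

The next statement is essentially Proposition 1 of Santos and Scheimberg.

**Proposition 1** *Let $T$ be pseudomonotone$_*$, $p\in S$, $x\in C$ and $u\in T(x)$. Then $\langle u,x-p\rangle\ge0$. If equality holds, then $u\in T(p)$ and $x\in S$.*

Proof:
Let $u^*\in T(p)$ be as in (1). Since $\langle u^*,x-p\rangle\ge0$, pseudomonotonicity gives the inequality. In case of equality it also gives $\langle u^*,p-x\rangle\ge0$, so both products vanish. Hence $u\in T(p)$, $u^*\in T(x)$, and $\langle u^*,y-x\rangle=\langle u^*,y-p\rangle\ge0$ for all $y\in C$. □

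*Whenever a solution $p$ is fixed, we move the origin to $p$.* We then put

$$\sigma_C(y)=\sup_{x\in C}\langle y,x\rangle\in[0,+\infty],\qquad N=\{y:\sigma_C(y)=0\},\qquad \sigma_T(x)=\max_{v\in T(0)}\langle v,x\rangle .$$

Let $K$ be the set of finite nonnegative combinations of elements of $T(0)\cup N$, and let

$$E=K\cap(-K),\qquad T_0=T(0)\cap E,\qquad N_0=N\cap E.$$

We denote by $P$ the orthogonal projector onto the subspace $E$, and $Q=I-P$. The definition of $E$ shows that

$$v_1,\dots,v_m\in K,\quad v_1+\dots+v_m\in E\quad\Rightarrow\quad v_1,\dots,v_m\in E.\tag{2}$$

The vector $u^*$ of (1) satisfies $-u^*\in N$. Thus $u^*\in T_0$ and $\sigma_T\ge0$ on $C$.

**Lemma 1** *Let $T$ be pseudomonotone$_*$ and $0\in S$.*

*(i.) There is $\kappa>0$ such that $\|Px\|\le\kappa\,\sigma_T(x)$ for all $x\in C$.*

*(ii.) For each $R\ge1$ there are $M=M(R)\ge1$ and $h\in\mathbb R^n$ with $\|h\|\le M$ such that*

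$$\begin{aligned}\operatorname{dist}(u,T_0)&\le R^{-1}+\langle h,u\rangle+M\langle u,x\rangle&&(x\in C,\ \|x\|\le R,\ u\in T(x)),\\ \operatorname{dist}(y,N_0)&\le R^{-1}\|y\|+\langle h,y\rangle+M\sigma_C(y)&&(y\in\mathbb R^n).\end{aligned}\tag{3}$$

*For a tame problem, $M(R)$ can be chosen of polynomial growth at infinity.*

*(iii.) If $T(0)$ is a polytope and $N$ is polyhedral, there is $h$ such that, for all $u,y\in\mathbb R^n$,*

$$\begin{aligned}\operatorname{dist}(u,T_0)&\le\langle h,u\rangle+(1+\|h\|)\operatorname{dist}(u,T(0)),\\ \operatorname{dist}(y,N_0)&\le\langle h,y\rangle+(1+\|h\|)\operatorname{dist}(y,N).\end{aligned}\tag{4}$$

Proof:
(i.) Each $v\in E$ can be written as $\sum\mu_iv_i+y$ with $\mu_i\ge0$, $v_i\in T(0)$ and $y\in N$. So $\langle v,x\rangle\le(\sum\mu_i)\sigma_T(x)$ on $C$. Apply this to the vectors of an orthonormal basis of $E$ and to their negatives.

(ii.) Consider the compact set

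$$Y=\{(v,\operatorname{dist}(v,T_0)):v\in T(0)\}\cup\{(y,\operatorname{dist}(y,N_0)):y\in N,\ \|y\|\le1\}.$$

By (2), $(0,t)\in\operatorname{conv}Y$ forces $t=0$. Hence $(0,R^{-1})$ is strictly separated from $\operatorname{conv}Y$: there is $(h',c)$ with $\langle h',v\rangle+ct<cR^{-1}$ for all $(v,t)\in Y$. Since $(0,0)\in Y$, we have $c>0$. With $h=-h'/c$,

$$t<R^{-1}+\langle h,v\rangle\qquad\forall\,(v,t)\in Y.$$

The pairs $(x,u)$ in (3) for which $\operatorname{dist}(u,T_0)\ge R^{-1}+\langle h,u\rangle$ form a compact set. On this set $u\notin T(0)$, so $\langle u,x\rangle$ is bounded away from zero by Proposition 1. Likewise, the unit vectors $y$ with $\operatorname{dist}(y,N_0)\ge R^{-1}+\langle h,y\rangle$ form a compact set disjoint from $N$, on which the lower semicontinuous function $\sigma_C$ is bounded away from zero. Outside these two sets, $\langle u,x\rangle$ and $\sigma_C(y)$ are nonnegative. Using homogeneity in $y$, we obtain (3) for all large $M$.

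Take for $M(R)$ one plus the infimum of the numbers $M\ge1$ for which a suitable $h$ exists. In the tame case, Remark 1 applies to this function.

(iii.) The cone $K$ is generated by the vertices of $T(0)$ and finitely many generators of $N$, so it is closed. If a generator $v$ is not in $E$, then $-v\notin K$, and some linear form is nonnegative on $K$ and positive at $v$. Let $\langle h,\cdot\rangle$ be a large multiple of the sum of these forms. Then $\operatorname{dist}(\cdot,T_0)\le\langle h,\cdot\rangle$ at the vertices of $T(0)$, hence on $T(0)$ by convexity. In the same way, $\operatorname{dist}(\cdot,N_0)\le\langle h,\cdot\rangle$ on $N$. Comparing $u$ and $y$ with their projections onto $T(0)$ and $N$ gives (4). □

## 3 The projection method with slowly decreasing steps

The parameters $\rho_k>\underline\rho>0$, $\beta_k>0$, $\xi_k\ge0$ and $\epsilon_k\ge0$ are required to satisfy

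$$\sum\frac{\beta_k}{\rho_k}=+\infty,\qquad\sum\xi_k<+\infty,\qquad\sum\frac{\beta_k\epsilon_k}{\rho_k}<+\infty.\tag{5}$$

These are the conditions of Santos and Scheimberg with $\sum\beta_k^2<+\infty$ left out. We put $\bar\beta_k=\sup_{i\ge k}\beta_i$, so that $\bar\beta_k=\beta_k$ for nonincreasing steps.

### 3.1 Algorithm PMVI

**step 0:** Take any $x^0\in C$ and $k=0$.

**step 1:** Select any $u^k\in T(x^k)$.

**step 2:** Select $w^k\in\mathbb R^n$ with

$$\langle w^k+u^k,x-x^k\rangle\ge-\epsilon_k\quad\forall\,x\in C,\tag{6}$$

and put $\gamma_k=\max\{\rho_k,\|w^k\|\}$ and $\alpha_k=\beta_k/\gamma_k$.

**step 3:** Select $x^{k+1}\in C$ with

$$\langle x^{k+1}-x^k-\alpha_kw^k,x-x^{k+1}\rangle\ge-\xi_k\quad\forall\,x\in C,\tag{7}$$

increase $k$ by one and return to step 1.

### 3.2 Convergence analysis

Let $\Pi$ be the orthogonal projector onto $(C-C)^\perp$. In this subsection, (5) and the following hypotheses are always in force.

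**A1.** $S\neq\emptyset$.

**A2.** $T$ is pseudomonotone$_*$.

**A3.** There is $W\ge0$ such that $\|\Pi w^k\|\le W(1+\|u^k\|)$ for all $k$.

Condition A3 is void if $C$ has interior points. It also holds if $w^k=-u^k$ or if $\{w^k\}$ is bounded. The next two hypotheses are used only where stated.

**A4.** One of the following holds:

- (a) $T$ is monotone with respect to the solutions, that is, $\langle u-v,x-p\rangle\ge0$ for all $p\in S$, $v\in T(p)$, $x\in C$, $u\in T(x)$;
- (b) $T$ is single-valued on $S$, $w^k=-u^k$, $\{\beta_k\}$ is nonincreasing and $\{\rho_k\}$ is nondecreasing.

**A5.** For some $\theta\in(0,1]$, the following holds with the origin at any solution. The set $T(0)$ is a polytope, $N$ is polyhedral, and for each $R>0$ there are $c,t_0>0$ such that, for $0<t\le t_0$,

$$\begin{aligned}\operatorname{dist}(u,T(0))&\le ct^\theta+\frac{\langle u,x\rangle-\sigma_T(x)}t&&(x\in C,\ \|x\|\le R,\ u\in T(x)),\\ \operatorname{dist}(y,N)&\le ct^\theta\|y\|+\frac{\sigma_C(y)}t&&(y\in\mathbb R^n).\end{aligned}\tag{8}$$

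Multiplying the first inequality by $t$ and letting $t\to0$ shows that A5 implies A4(a). Corollary 1 verifies A5 for piecewise smooth problems.

Fix a solution as the origin. Take $x^\circ$ in the relative interior of $C$ and $r>0$ such that $C$ contains all points of its affine hull within distance $r$ of $x^\circ$. Put $a=x^\circ/r$ and, for $s\ge1$,

$$L=L(s)=10+s+\kappa+\|a\|+r^{-1}+\sup\{\|u\|:u\in T(x),\ x\in C,\ \|x\|\le s\}.$$

We split the step by setting

$$d^k=x^k-x^{k+1},\qquad g^k=-\alpha_kw^k,\qquad y^k=g^k-\alpha_ku^k,\qquad z^k=d^k-g^k .$$

Thus $d^k=\alpha_ku^k+y^k+z^k$ and $\|g^k\|\le\beta_k$. Finally, let

$$\begin{aligned}\delta_k&=\alpha_k\epsilon_k+\xi_k,\\ e_k&=\alpha_k\langle u^k,x^k\rangle+\sigma_C(y^k)+\sigma_C(z^k),\qquad e_k'=e_k-\alpha_k\sigma_T(x^k),\\ \Delta_k&=\alpha_k\operatorname{dist}(u^k,T_0)+\operatorname{dist}(y^k,N_0)+\operatorname{dist}(z^k,N_0).\end{aligned}$$

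By (5), $\sum\delta_k<+\infty$. The three terms of $e_k$ are nonnegative, and $e'_k\ge0$ under A4(a).

Expanding $\|x-g\|^2=\|x'+z\|^2$ shows that, for arbitrary vectors,

$$x'=x-g-z\quad\Rightarrow\quad\|x'\|^2\le\|x\|^2-2\langle g,x\rangle-2\langle z,x'\rangle+\|g\|^2.\tag{9}$$

**Lemma 2** *For all $k$ we have $\max\{\|d^k\|,\|z^k\|\}\le\beta_k+\sqrt{\xi_k}$ and*

$$e_k\le\langle g^k,x^k\rangle+\langle z^k,x^{k+1}\rangle+\delta_k,\tag{10}$$

$$\|x^{k+1}\|^2\le\|x^k\|^2-2e_k+\|g^k\|^2+2\delta_k.\tag{11}$$

*If $s\ge\max\{1,W,\|x^k\|\}$, then also*

$$\|g^k\|\le L^2\alpha_k+Le_k-\langle a,d^k\rangle.\tag{12}$$

Proof:
Taking $x=x^k$ in (7) gives $\langle z^k,d^k\rangle\le\xi_k$. As $d^k=g^k+z^k$, both $t=\|d^k\|$ and $t=\|z^k\|$ satisfy $t^2\le\beta_kt+\xi_k$. This proves the first claim.

Conditions (6) and (7) state that

$$\sigma_C(y^k)\le\langle y^k,x^k\rangle+\alpha_k\epsilon_k,\qquad\sigma_C(z^k)\le\langle z^k,x^{k+1}\rangle+\xi_k.$$

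This gives (10), and (11) follows from (9).

By the choice of $x^\circ$, we have $\sigma_C(y^k)\ge\langle y^k,x^\circ\rangle+r\|(I-\Pi)y^k\|$ and $\sigma_C(z^k)\ge\langle z^k,x^\circ\rangle$. Adding,

$$\|(I-\Pi)y^k\|\le r^{-1}e_k-\langle a,d^k\rangle+\alpha_k\|a\|\|u^k\|.$$

Now $\|g^k\|\le\|\Pi g^k\|+\alpha_k\|u^k\|+\|(I-\Pi)y^k\|$ and $(W+1+\|a\|)(1+\|u^k\|)\le L^2$. Hence A3 yields (12). □

**Proposition 2** *If $\beta_k\to0$ and $\{x^k\}$ is bounded, then $\{x^k\}$ has a cluster point in $S$.*

Proof:
Take $s\ge\max\{1,W,\sup\|x^k\|\}$ and $0<\eta\le1/L$. Choose $k_0$ with $\beta_k\le\eta$ for $k\ge k_0$. In what follows, sums run over $k_0\le k\le m$, and the constants $c_i$ do not depend on $m$. By (11) and (12),

$$2\sum e_k\le c_1+\eta\sum\|g^k\|,\qquad\sum\|g^k\|\le c_2+L^2\sum\alpha_k+L\sum e_k.$$

Therefore

$$\sum\|g^k\|\le c_3+2L^2\sum\alpha_k,\qquad\sum\alpha_k\langle u^k,x^k\rangle\le c_4+\eta L^2\sum\alpha_k.\tag{13}$$

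Since $\beta_k=\max\{\alpha_k\rho_k,\|g^k\|\}$, we have $\beta_k/\rho_k\le\alpha_k+\|g^k\|/\underline\rho$. So (5) and the first part of (13) force $\sum\alpha_k\to+\infty$. The second part then gives $\liminf\langle u^k,x^k\rangle\le\eta L^2$, and $\eta$ is arbitrarily small.

Hence a subsequence of $\{(x^k,u^k)\}$ converges to a pair $(\bar x,\bar u)$ with $\bar u\in T(\bar x)$ and $\langle\bar u,\bar x\rangle=0$. By Proposition 1, $\bar x\in S$. □

The next estimate is the main step. It replaces the term $\|g^k\|^2$ of (11) by a multiple of $\Delta_k$.

**Proposition 3** *Assume A4. Let $s\ge\max\{1,W,1/\underline\rho\}$, $0<b\le1/(2L)$ and $k<l$. Suppose that $\|x^i\|\le s$ for $k\le i\le l$ and that $\beta_i\le b$ for $k\le i<l$. Then, with sums over $k\le i<l$,*

$$\|x^l\|^2\le\|x^k\|^2+L^9b\Big(1+\sum\Delta_i\Big)+3\sum\delta_i.\tag{14}$$

*Under A4(a), the sum $\sum e_i'$ may be added to the left-hand side.*

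Proof:
Consider one step, omit its index $i$, and write $x=x^i$, $x'=x^{i+1}$. We have

$$\alpha\le Lb,\qquad\|y\|\le(1+L^2)b,\qquad\alpha+\|y\|+\|z\|\le L^3b+\sqrt\xi.\tag{15}$$

Suppose first that A4(a) holds. Define

$$\Phi(v)=\max\big\{\|Q(v-ba)\|^2,\ \|v-ba\|^2-L^8b^2\big\}.$$

We claim that

$$\Phi(x')-\Phi(x)\le-e'+L^5b\Delta+3\delta.\tag{16}$$

*Case 1: $\|P(x'-ba)\|\ge L^4b$.* The maximum at $x'$ is attained by the second term. By (11) and (12),

$$\begin{aligned}\Phi(x')-\Phi(x)&\le\|x'\|^2-\|x\|^2+2b\langle a,d\rangle\\&\le-2e+\|g\|^2+2\delta+2b\,(L^2\alpha+Le-\|g\|)\\&\le-e'-\alpha\sigma_T(x)+2L^2\alpha b+2\delta,\end{aligned}$$

where we used $\|g\|\le b$ and $2bL\le1$. Moreover, $\|Px\|\ge(L^4-L-1)b-\sqrt\xi$ and $\alpha\sqrt\xi/L\le\xi+\alpha^2/L^2\le\xi+\alpha b$. Lemma 1(i) gives

$$\alpha\sigma_T(x)\ge\alpha\|Px\|/L\ge(L^3-3)\alpha b-\xi\ge2L^2\alpha b-\xi,$$

and (16) follows.

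*Case 2: $\|P(x'-ba)\|<L^4b$.* Let $\hat u\in T_0$ and $\hat y,\hat z\in N_0$ be nearest points to $u,y,z$. Put $\Delta'=\alpha\|u-\hat u\|+\|y-\hat y\|$. Then $\Delta'\le\Delta$, and $\Delta'\le L^3b$ by (15). Since $\hat u,\hat y,\hat z\in E$, we have $\|Qg\|^2\le b\Delta$, $\|Qd\|\le\Delta$ and

$$\langle g,Px\rangle\le\alpha\sigma_T(x)+\Delta'\|Px\|,\qquad\langle z,Px'\rangle\le(\Delta-\Delta')\|Px'\|.$$

The maximum at $x'$ is now attained by the first term. Apply (9) to $Qx'=Qx-Qg-Qz$ and use (10):

$$\begin{aligned}\Phi(x')-\Phi(x)&\le\|Qx'\|^2-\|Qx\|^2+2b\langle a,Qd\rangle\\&\le-2e+2\delta+2\langle g,Px\rangle+2\langle z,Px'\rangle+(1+2L)b\Delta\\&\le-2e'+2\delta+2\Delta'\|Px\|+2(\Delta-\Delta')\|Px'\|+(1+2L)b\Delta.\end{aligned}$$

Here $\|Px'\|\le(L^4+L)b$ and $\|Px\|\le(L^4+L+1)b+\sqrt\xi$. Also $2\Delta'\sqrt\xi\le\Delta'^2+\xi\le L^3b\Delta+\xi$. Since $e'\ge0$ and $2L^4+L^3+4L+3\le L^5$, we obtain (16) again.

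Now sum (16) and use

$$\Phi(x^k)\le\|x^k\|^2+3L^2b,\qquad\Phi(x^l)\ge\|x^l\|^2-(L^8+2L^2)b.$$

This proves the proposition under A4(a).

Suppose next that A4(b) holds, so that $T_0=T(0)=\{u^*\}$. We shift by $u^*$, as is customary for forward-backward methods. The numbers $\lambda_i=\beta_i/\max\{\rho_i,\|u^*\|\}$ are nonincreasing, and $|\alpha-\lambda|\,\|u^*\|\le\alpha\|u-u^*\|$. Hence $\|g-\lambda u^*\|\le2\min\{b,\Delta\}$.

Apply (9) to $x'=x-(g-\lambda u^*)-(z+\lambda u^*)$ and use (10):

$$\|x^{i+1}\|^2+2\lambda_i\langle u^*,x^{i+1}\rangle\le\|x^i\|^2+2\lambda_i\langle u^*,x^i\rangle+4b\Delta_i+2\delta_i.$$

As $\langle u^*,\cdot\rangle\ge0$ on $C$, we may replace $\lambda_i$ by $\lambda_{i+1}$ on the left. Summing and using $\lambda_k\langle u^*,x^k\rangle\le bs$ gives (14). □

**Proposition 4** *Under the hypotheses of Proposition 3, put $m=l-k$ and $D=\sum_{k\le i<l}\delta_i$.*

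*(i.) If $b\le\tau(s):=\big(L^{12}M(L^{13})\big)^{-2}$, then*

$$\|x^l\|^2\le\|x^k\|^2+\frac{2mb^2}{s}+\sqrt b+4D.\tag{17}$$

*(ii.) If A5 holds, there are $b_s,c_s>0$, independent of $k,l,b$, such that $b\le b_s$ implies*

$$\|x^l\|^2\le\|x^k\|^2+c_s\big(mb^{2+\theta}+b+D\big).\tag{18}$$

Proof:
(i.) Apply (3) with $R=L^{13}$ to $u^i$, $y^i$ and $z^i$. By (15),

$$\Delta_i\le L^{-13}\big(L^3b+\sqrt{\xi_i}\big)+\langle h,d^i\rangle+Me_i.$$

We have $b\sqrt{\xi_i}\le b^2+\delta_i$ and $\sum\langle h,d^i\rangle=\langle h,x^k-x^l\rangle\le2Ms$. By (11), $\sum e_i\le s^2+mb^2+D$. Since $1+2s+s^2\le L^2$,

$$L^9b\Big(1+\sum\Delta_i\Big)\le L^{-1}mb^2+L^{-4}(mb^2+D)+L^9Mb\,(L^2+mb^2+D).$$

Finally, $L^9Mb\le L^{-3}\sqrt b\le L^{-3}$, so (14) gives (17).

(ii.) Take $h$ from (4), and $c,t_0$ from (8) with $R=s$. Put $t=(1+\|h\|)L^9b$, which is at most $t_0$ for small $b$. From (4), (8) and (15),

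$$\Delta_i\le\langle h,d^i\rangle+(1+\|h\|)\,c\,t^\theta\big(L^3b+\sqrt{\xi_i}\big)+\frac{e_i'}{L^9b}.$$

Insert this into the stronger form of (14). The terms $e'_i$ cancel, the terms $\langle h,d^i\rangle$ telescope, and $b^{1+\theta}\sqrt{\xi_i}\le b^{2+\theta}+\delta_i$. This yields (18). □

We now define the modulus of the problem. Choose solutions $p_1,\dots,p_q$ whose affine hull contains $S$. Each of them, taken as the origin, gives a function $\tau(\cdot)$. Let $\tau_1>\tau_2>\dots\to0$ be positive numbers with $\tau_s\le\tau(s)$ for all these functions and all integers $s\ge1$. Put

$$\omega(t)=1/s\ \text{ if }\ \tau_{s+1}<2t\le\tau_s,\qquad\omega(t)=1\ \text{ if }\ 2t>\tau_1.\tag{19}$$

The function $\omega$ is positive and nondecreasing, $\omega(0+)=0$, and it is built from $T$ and $C$ alone.

**Theorem 1** *Assume one of the following:*

*(a) $\sum\beta_k^2<+\infty$;*

*(b) A4 holds and $\sum\bar\beta_k^2\,\omega(\bar\beta_k)<+\infty$;*

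*(c) A5 holds, $\{x^k\}$ is bounded and $\sum\bar\beta_k^{2+\theta}<+\infty$.*

*Then $\beta_k\to0$, and $\{\|x^k-p\|\}$ converges for every $p\in S$. In particular, $\{x^k\}$ is bounded.*

Proof:
In each case $\bar\beta_k\to0$. If $p=\sum\mu_jp_j$ with $\sum\mu_j=1$, then $\|x-p\|^2-\sum\mu_j\|x-p_j\|^2$ does not depend on $x$. So it suffices to treat each $p_j$, which we take as the origin.

We show that $\|x^l\|^2\le\|x^k\|^2+\eta_k$ for all large $k$ and all $l>k$, where $\eta_k\to0$. This implies that $\{\|x^k\|\}$ is bounded and that its upper and lower limits agree. In case (a), the inequality follows from (11).

In the other two cases, consider the consecutive finite blocks of indices

$$I_j=\{i:2^{-j-1}<\bar\beta_i\le2^{-j}\},$$

some of which may be empty.

In case (b), let $\Omega=\sum\bar\beta_i^2\omega(\bar\beta_i)$ and $s_j=1/\omega(2^{-j-1})$. Then $s_j\to+\infty$, and $2^{-j}\le\tau(s_j)$ for large $j$. If $k\in I_j$ and $i\le k$, then $\omega(\bar\beta_i)\ge1/s_j$. Hence (11) gives, for large $j$,

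$$\max\{\|x^k\|^2,\|x^{k+1}\|^2\}\le\|x^0\|^2+2\sum_{i\ge0}\delta_i+s_j\Omega\le s_j^2\qquad(k\in I_j).$$

So, for large $j$, (17) applies to every interval of indices in $I_j$, with $s=s_j$ and $b=2^{-j}$. Also $b^2/s_j\le4\bar\beta_i^2\omega(\bar\beta_i)$ for $i\in I_j$. Adding over the blocks, we find for $k\in I_j$ and $l>k$ that

$$\|x^l\|^2\le\|x^k\|^2+\sum_{i\ge k}\big(8\bar\beta_i^2\omega(\bar\beta_i)+4\delta_i\big)+\sum_{j'\ge j}2^{-j'/2}.$$

The last two sums tend to zero as $k\to+\infty$.

In case (c), fix $s\ge\max\{1,W,1/\underline\rho,\sup\|x^k\|\}$. Add (18) over the blocks in the same way, using $2^{-j}<2\bar\beta_i$ for $i\in I_j$. □

**Theorem 2** *Assume (5) and A1–A3. The whole sequence $\{x^k\}$ generated by PMVI converges to a solution of $VIP(T,C)$ in each of the following cases:*

*(i.) $\sum\beta_k^2<+\infty$;*

*(ii.) A4 holds and $\sum\bar\beta_k^2\,\omega(\bar\beta_k)<+\infty$, where $\omega$ is the modulus (19);*

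*(iii.) A4 holds, the problem is tame and $\sum\bar\beta_k^{2+\theta_0}<+\infty$, where $\theta_0>0$ depends only on $T$ and $C$. This series converges whenever $\beta_k=O(k^{-1/2})$;*

*(iv.) A5 holds with exponent $\theta$, $\{x^k\}$ is bounded and $\sum\bar\beta_k^{2+\theta}<+\infty$.*

Proof:
For a tame problem, $L$ and $M$ have polynomial growth by Remark 1 and Lemma 1(ii). We may therefore choose $\tau_s=cs^{-1/\theta_0}$ in (19), for some $c,\theta_0>0$. Then $\omega(t)=O(t^{\theta_0})$, so (iii) is a particular case of (ii).

In cases (i), (ii) and (iv), Theorem 1 and Proposition 2 provide a cluster point $\bar x\in S$. By Theorem 1, $\{\|x^k-\bar x\|\}$ converges, and its limit must be zero. □

**Remark 2** *Case (i) contains Theorem 2 of Santos and Scheimberg. Condition A3 cannot be omitted. Indeed, take $C=\mathbb R\times\{0\}$, $T(x)=\{x\}$, $\beta_k=1/(k+1)$, $\rho_k=1$, no errors, and $w^k=-x^k+(0,2^{k+2})$. Then $x^{k+1}=(1-\alpha_k)x^k$ with $\sum\alpha_k\le1/2$, so the iterates stay away from the unique solution if $x^0\ne0$.*

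*Case (ii) always admits steps with $\sum\beta_k^2=+\infty$. Choose $t_j\downarrow0$ with $t_j\le1$ and $\omega(t_j)\le2^{-j}$, and use the value $t_j$ exactly $\lceil t_j^{-2}\rceil$ times.*

Below, $C^{1,\theta}$ means differentiable with a locally $\theta$-Hölder gradient.

**Corollary 1** *Let $0<\theta\le1$. Let $C$ be bounded and defined by finitely many convex $C^{1,\theta}$ inequalities that have a Slater point. Let $T=F+\partial\varphi$, where $\varphi$ is the maximum of finitely many convex $C^{1,\theta}$ functions on an open convex set containing $C$, and where, for some $\mu>0$,*

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|F(x)-F(y)\|^2\qquad\forall\,x,y\in C.$$

*If (5) holds and $\sum\bar\beta_k^{2+\theta}<+\infty$, then every sequence generated by PMVI converges to a solution. For $\theta=1$ and constant $\rho_k$, this covers $\beta_k=(k+1)^{-\nu}$ with $1/3<\nu\le1$.*

Proof:
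The operator $T$ is bounded on $C$ and has a closed graph and convex values. Condition A1 follows from Kakutani's theorem, A2 holds because $T$ is paramonotone, and A3 is void. It remains to check A5 at a solution $0$. The set $\partial\varphi(0)$ is the convex hull of the active gradients, and $N$ is generated by the gradients of the active constraints.

For small $v$ we have $\varphi(v)\le\varphi(0)+\varphi'(0;v)+c\|v\|^{1+\theta}$. Let $\zeta\in\partial\varphi(x)$. The subgradient inequality and $\varphi(x)\ge\varphi(0)+\varphi'(0;x)$ give

$$\langle\zeta,v\rangle-\varphi'(0;v)\le c\|v\|^{1+\theta}+\langle\zeta,x\rangle-\varphi'(0;x).$$

The maximum of the left-hand side over $\|v\|\le t$ is $t\operatorname{dist}(\zeta,\partial\varphi(0))$. Furthermore,

$$\|F(x)-F(0)\|\le\frac t{4\mu}+\frac{\langle F(x)-F(0),x\rangle}t.$$

Since $\sigma_T(x)=\langle F(0),x\rangle+\varphi'(0;x)$, the first line of (8) follows.

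Let $v$ belong to the polar cone of $N$, with $\|v\|\le1$. For small $t$, every constraint function is at most $ct^{1+\theta}$ at $tv$. Moving towards the Slater point shows that $\operatorname{dist}(tv,C)\le c't^{1+\theta}$. Hence $t\langle y,v\rangle\le\sigma_C(y)+c't^{1+\theta}\|y\|$, and maximizing over $v$ gives the second line of (8). Theorem 2(iv) now applies. □

## 4 Test problems

The problems of this section are treated analytically. We use the *exact method*, that is, PMVI with $w^k=-u^k$, $\rho_k=1$ and $\epsilon_k=\xi_k=0$. The steps $\beta_k$ are nonincreasing and tend to zero.

We take $C=[-1,1]^2$ and operators of the form

$$T(x_1,0)=\{0\}\times[-1,1],\qquad T(x)=\{\operatorname{sgn}(x_2)\,(A(x),B(x))\}\quad\text{if }x_2\ne0.\tag{20}$$

Here $A,B$ are continuous, $B\ge1$, and $(A,B)\to(0,1)$ uniformly as $x_2\to0$. Moreover, $A(x)\ge\phi(|x_2|)$ for a nondecreasing function $\phi\ge0$. Such an operator is bounded and has a closed graph, and $0\in S$.

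**Lemma 3** *If $\sum\beta_k\phi(\beta_k/2)=+\infty$, the exact method for (20) can generate a nonconvergent sequence.*

Proof:
Write $J=(A^2+B^2)^{1/2}$. Start at the origin and select $u^k=0$ until $k$ is even, $\beta_k\le1/4$, and $J(x)\le2$ for $0<|x_2|\le\beta_k$.

Suppose that $k$ is even and $x^k=(x_1,0)$ with $|x_1|\le3/4$. Choose a sign $\varsigma$. Since $1/2\le B/J\le1$, the intermediate value theorem gives $t\in[\beta_{k+1}/2,\beta_{k+1}]$ with $t=\beta_{k+1}(B/J)(x_1,\varsigma t)$. Select $u^k=(0,-\varsigma t/\beta_k)\in T(x^k)$. Then

$$x^{k+1}=(x_1,\varsigma t),\qquad x^{k+2}=\big(x_1-\varsigma\beta_{k+1}(A/J)(x^{k+1}),\,0\big).$$

Thus the first coordinate moves, in the direction of our choice, by at least $\frac12\beta_{k+1}\phi(\beta_{k+1}/2)$ and at most $1/4$. The lower bounds are nonincreasing, so their sum over even $k$ diverges. We move right until $x_1\ge1/2$, then left until $x_1\le-1/2$, and repeat. □

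**Theorem 3** *Let $\beta_k\downarrow0$. The exact method can generate a nonconvergent sequence on $[-1,1]^2$:*

*(i.) for one fixed semialgebraic problem satisfying A1 and A2, whenever $\sum\beta_k^2=+\infty$;*

*(ii.) for each $\theta\in(0,1]$, for one fixed problem of the class in Corollary 1, whenever $\sum\beta_k^{2+\theta}=+\infty$. This problem is semialgebraic if $\theta$ is rational;*

*(iii.) for a solvable paramonotone problem depending on $\{\beta_k\}$, whenever $\sum\beta_k^2=+\infty$.*

Proof:
Let $f(x)=|x_2|/(2-x_1\operatorname{sgn}x_2)$, so that $|x_2|/3\le f(x)\le|x_2|$ on $C$. In each case we apply Lemma 3.

(i.) Take $(A,B)=(f,1)$ and $\phi(t)=t/3$. If $\varsigma=\operatorname{sgn}x_2\ne0$ and $u\in T(x)$, then

$$\langle u,y-x\rangle=\varsigma y_2-f(x)(2-\varsigma y_1).$$

This is negative if $\varsigma y_2\le0$, and otherwise it has the sign of $f(y)-f(x)$. If $x_2=y_2=0$, then $\langle u,y-x\rangle=0$. These facts show that $T$ is pseudomonotone.

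Both products in Definition 1 vanish only if $x_2=y_2=0$, or if $x_2y_2>0$ and $f(x)=f(y)$. In either case $T(x)=T(y)$, so A2 holds.

(ii.) Let $\psi(x)=|x_2|f(x)^\theta$. On the strip $|x_1|<2$, this is the sum of the perspective functions

$$\frac{\max\{x_2,0\}^{1+\theta}}{(2-x_1)^\theta}\qquad\text{and}\qquad\frac{\max\{-x_2,0\}^{1+\theta}}{(2+x_1)^\theta}.$$

It is convex and $C^{1,\theta}$. Put $\varphi=\max\{\psi+x_2,\psi-x_2\}$. Then $T=\partial\varphi$ has the form (20) with

$$A=\theta f^{1+\theta},\qquad B=1+(1+\theta)f^\theta,\qquad\phi(t)=\theta(t/3)^{1+\theta}.$$

(iii.) Choose $k_j$ with $\sum_{k\le k_j}\beta_k^2\ge4^j$. Define $\phi$ by $\phi(0)=0$ and

$$\phi'(t)=\sum_{j\ge1}2^{-j}\frac{t}{t+\beta_{k_j}/4}.$$

The derivative is continuous, strictly increasing and zero at zero. For every $j$,

$$\sum_k\beta_k\phi(\beta_k/2)\ge\frac14\sum_{k\le k_j}\beta_k^2\,\phi'(\beta_k/4)\ge2^{j-3},$$

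so the series diverges.

The $C^1$ function $G(x)=(2-x_1\operatorname{sgn}x_2)\phi(|x_2|)$ is affine in $x_1$ and strictly convex in $x_2$. Hence $H=(-\partial_1G,\partial_2G)$ satisfies $\langle H(x)-H(y),x-y\rangle\ge0$, strictly if $x_2\ne y_2$.

Let $T=\partial\varphi+H$, with $\varphi$ as in (ii) and $\theta=1$. This operator has the form (20) with $A(x)\ge\phi(|x_2|)$, and it is monotone. Since $\varphi$ is strictly convex in $x_1$ when $x_2\ne0$, equality in the monotonicity inequality forces $x=y$ or $x_2=y_2=0$. Thus $T$ is paramonotone. □

## 5 Final remarks

Under A3 and A4, the method of Santos and Scheimberg converges for step sizes that are not square summable, including those of order $k^{-1/2}$ when the problem is tame. Theorem 3 shows that A4 cannot simply be dropped, and that neither $\omega$ nor $\theta_0$ can be chosen independently of the problem.

For $\rho_k=1$ and nonincreasing, vanishing, nonsummable steps, we obtain two exact criteria. Convergence is guaranteed for all problems and sequences satisfying (5) and A1–A3 if and only if $\sum\beta_k^2<+\infty$. It is guaranteed on the class of Corollary 1 if and only if $\sum\beta_k^{2+\theta}<+\infty$.

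We have not estimated $\theta_0$ in terms of the data. Boundedness of the iterates is a conclusion in Theorem 2(i)–(iii), but it remains a hypothesis in Theorem 2(iv).

## References

Alber, Ya. I., Iusem, A. N. and Solodov, M. V. (1998) On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Mathematical Programming*, 81, 23-35.

Behling, R., Bello-Cruz, Y., Iusem, A. N., Liu, D. and Santos, L.-R. (2025) On circumcentered direct methods for monotone variational inequality problems, arXiv:2506.17814.

Bello Cruz, J. Y. and Iusem, A. N. (2010) Convergence of direct methods for paramonotone variational inequalities, *Computational Optimization and Applications*, 46, 247-263.

Bolte, J., Pauwels, E. and Ríos-Zertuche, R. (2024) Long term dynamics of the subgradient method for Lipschitz path differentiable functions, *Journal of the European Mathematical Society*, 26, 2533-2563.

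Borwein, J. M. and Wolkowicz, H. (1981) Regularizing the abstract convex program, *Journal of Mathematical Analysis and Applications*, 83, 495-530.

Burachik, R. S. and Díaz Millán, R. (2020) A projection algorithm for non-monotone variational inequalities, *Set-Valued and Variational Analysis*, 28, 149-166.

Chzhen, E. and Schechtman, S. (2026) On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060.

Facchinei, F. and Pang, J. S., *Finite-dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

Hartman, P. and Stampacchia, G. (1966) On some non-linear elliptic differential-functional equations, *Acta Mathematica*, 115, 271-310.

Iusem, A. N. (1998) On some properties of paramonotone operators, *Journal of Convex Analysis*, 5, 269-278.

Lai, L. and Song, M. (2025) On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868.

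Santos, P. S. M. and Scheimberg, S. (n.d.) An inexact projection method for solving variational inequalities.

Shor, N. Z., *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

van den Dries, L. and Miller, C. (1996) Geometric categories and o-minimal structures, *Duke Mathematical Journal*, 84, 497-540.
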